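# Minimax Limits of Last Layer Retraining for Arbitrary Group Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for worst-group error are usually stated in terms of the smallest group in the retraining data. Welfert, Stromberg and Sankar analyzed downsampling, upweighting and mixup for Gaussian representations with additive and orthogonal class and domain effects, and asked for excess risk bounds that account for the size of every group. We determine the minimax excess worst-group error up to universal constants, for every dimension $p$, number of domains and table of positive group sizes. Under their assumptions, the smallest group is not the relevant quantity. A fixed excess error is attainable with $O(p)$ within-domain pairs of opposite labels in total and $O(\log p)$ samples per domain, however many domains there are. Without orthogonality, every domain needs $\Omega(p)$ samples. With two domains, additivity alone replaces the smallest group by the second smallest. In contrast, the three augmentation methods, and least squares with any fixed group weights, remain limited by the smallest group.

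## I. Introduction

Last layer retraining (LLR) freezes a pretrained representation and refits a linear classifier on group-annotated data [2]. Its goal is a small worst-group error (WGE), where a group is a combination of a class and a domain. Since group sizes can differ greatly, the data are usually balanced first, by downsampling (DS), upweighting (UW) or mixup (MU) [3].

Welfert, Stromberg and Sankar [1] compared these methods for two domains and two equally rare minority groups. Their groups are Gaussian, with means that form a parallelogram or, under an orthogonality assumption, a rectangle. In the latter case all three methods have the same population WGE. For $n$ samples in dimension $p$, they give squared parameter errors of $O_p(p/n)$ for UW and $O_p(p/n_{\min})$ for DS, and they leave open excess risk bounds that are explicit in all the group sizes.

We answer this question with matching upper and lower bounds, for any number of domains. We establish:

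- The minimax excess WGE for unrestricted and for additive Gaussian means (Theorem 1).
- The minimax excess WGE under orthogonality, with a closed-form last layer that attains it (Theorem 2). All our minimax lower bounds also cover nonlinear classifiers.
- That no estimator has parameter error $O_p(p/n)$ uniformly in the minority prior (Corollary 2).
- That DS, UW, MU and every fixed reweighting can miss the minimax rate by an unbounded factor (Theorem 3).

These results differ from the closest earlier work in four ways. (i) Chatterji et al. [4] prove that undersampling is minimax optimal for certain nonparametric classes, and note that additional structure could change this. We quantify the value of the structure in [1]. (ii) Mahajan et al. [5] show that additivity identifies unseen groups when the training distribution is fitted exactly. We give optimal finite-sample rates. (iii) The analyses in [6]–[8] concern particular weighted or subsampled estimators, and [9] studies group proportions at the population level. Our lower bounds apply to every learner. (iv) The excess average error in linear discriminant analysis is quadratic in the estimation error [10]. The WGE also has first-order terms, which can depend on different sample sizes.

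## II. Problem Setup

Let $X\in\mathbb R^p$ be the representation, $Y\in\{0,1\}$ the class and $D\in\{1,\dots,K\}$ the domain, with $p,K\ge2$. We observe $n^{(y,d)}\ge1$ independent samples from each group $(y,d)$. The counts are fixed, which for i.i.d. data amounts to conditioning on them.

Let $n_1\le\dots\le n_{2K}$ be the sorted group sizes. Number the domains so that their sizes $N_d=n^{(0,d)}+n^{(1,d)}$ are nondecreasing, and let $y_d$ be the label of the larger group in domain $d$, with ties broken arbitrarily. Define
$$H=\sum_{d=1}^K\min_y n^{(y,d)},\qquad L_r(a)=\max_{j\le r}\sqrt{\frac{\log(j+1)}{a_j}},$$
where $a$ is a nondecreasing sequence. Thus $H$ is the number of disjoint within-domain pairs with opposite labels.

For a classifier $\psi:\mathbb R^p\to\{0,1\}$, let
$$\mathrm{WGE}(\psi)=\max_{y,d}P(\psi(X)\ne y\mid Y=y,D=d).$$
A *last layer* is a classifier $\mathbf 1\{w^Tx+b>0\}$. The excess error $\mathcal E_P(\psi)$ is $\mathrm{WGE}(\psi)$ minus the WGE of the best last layer. The minimax risk of a class $\mathcal P$ is
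$$R(\mathcal P)=\inf_{\hat\psi}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat\psi),$$
where $\hat\psi$ ranges over all learners, including randomized and nonlinear ones.

Given group weights $q_g\ge0$ that sum to one, weighted least squares minimizes
$$\sum_g\frac{q_g}{n^{g}}\sum_{i\in g}(y_i-w^Tx_i-b)^2\tag{1}$$
and thresholds the fit at $1/2$. For $K=2$, UW takes $q_g=1/4$, and DS does the same after reducing every group to $n_1$ randomly chosen samples. MU fits the points $\Lambda x+(1-\Lambda)x'$, where $x,x'$ have the same class and different domains and $\Lambda\sim\mathrm{Beta}(\alpha,\alpha)$. We average its loss over $\Lambda$, over all such pairs, and equally over the two classes.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are universal. We write $a\wedge b=\min(a,b)$.

## III. Main Results

Our three assumptions are the $K$-domain versions of Assumptions 1, 3 and 4 of [1].

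**Assumption 1.** $X\mid(Y=y,D=d)\sim\mathcal N(\mu^{(y,d)},\Sigma)$, with unknown means and unknown $\Sigma\succ0$.

A last layer then has WGE $\Phi(-\gamma(w,b))$, where
$$\gamma(w,b)=\min_{y,d}\frac{(2y-1)(w^T\mu^{(y,d)}+b)}{\sqrt{w^T\Sigma w}}$$
is its margin. Let $s=\sup\gamma$. We denote by $\mathcal P_i$ the class of instances that satisfy Assumptions 1 through $i$ and have $s\ge1$. Neither the means nor the condition number of $\Sigma$ are assumed bounded.

**Assumption 2 (additivity).** The vector $\Delta=\mu^{(1,d)}-\mu^{(0,d)}$ does not depend on $d$.

**Theorem 1.** *For every $p$, $K$ and table of group sizes,*
$$R(\mathcal P_1)\asymp1\wedge\Big(\frac p{n_1}+L_{2K}(n)\Big),\qquad R(\mathcal P_2)\asymp1\wedge\Big(\frac pH+\frac1{\sqrt H}+\frac p{N_1}+L_K(N)\Big).$$

*Proof sketch.* For the lower bounds, we rotate the optimal boundary while moving only poorly sampled groups, or hide one shifted group or domain among many. For the upper bounds, we maximize the margin of estimated means. See Appendices B and C.

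Additivity transfers the requirement of $\Omega(p)$ samples from every group to every domain. Orthogonality removes it.

**Assumption 3 (orthogonality).** $\Delta^T\Sigma^{-1}(\mu^{(0,d)}-\mu^{(0,d')})=0$ for all $d,d'$.

Now $2s=(\Delta^T\Sigma^{-1}\Delta)^{1/2}$, and the benchmark $\Phi(-s)$ is the population WGE found in [1] for DS, UW and MU. The optimal score has the same mean in every domain within a class. The following last layer enforces this in proportion to the available evidence.

1. In domain $d$, form $\lceil\frac12\min_yn^{(y,d)}\rceil$ disjoint pairs with opposite labels, and record their differences (class 1 minus class 0).
2. Let $h=\lfloor H/4\rfloor$. From the first $h$ differences $u_i$, compute the mean $\hat\Delta$ and $S=\frac12\sum_i(u_i-\hat\Delta)(u_i-\hat\Delta)^T$.
3. Let $z_0$ be the mean of the next $h$ differences, and put $k_0=h/2$. For $d\ge1$, let $z_d$ be the mean of the $k_d$ unpaired samples in group $(y_d,d)$.
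4. Minimize over $(w,b_0,b_1)$ the quadratic
$$w^TSw-2h\,w^T\hat\Delta+k_0(w^Tz_0-b_1+b_0)^2+\sum_{d=1}^Kk_d(w^Tz_d-b_{y_d})^2,\tag{2}$$
and predict 1 when $w^Tx>(b_0+b_1)/2$.

Penalizing the variation of a score across domains is the idea behind anchor regression [11] and conditional invariance penalties [12]. The next theorem shows that the particular weighting in (2) is optimal.

**Theorem 2.** *For every $p$, $K$ and table of group sizes,*
$$R(\mathcal P_3)\asymp1\wedge\Big(\frac pH+\frac1{\sqrt H}+L_{K\wedge p}(N)\Big).$$
*The last layer (2) attains this rate whenever the rate is below a universal constant.*

*Proof sketch.* A domain with $N_d\ll p$ says little about its own mean, so uniform error bounds are too weak. Instead, we use the fact that the noise along $\Delta$ is independent of the other coordinates. The errors in the domain scores become combinations of conditionally Gaussian vectors of rank at most $p$. This removes $p/N_1$ and caps the logarithm at $\log p$. For the lower bound, we place domains far apart on different axes, so that an undetectable tilt of $\Delta$ moves the threshold of any one of them. See Appendices B and D.

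**Remark 1.** The upper bound in Theorem 2 uses nonemptiness of the groups only through $K\le H$. It therefore allows empty groups whenever $K\le H$.

By Theorems 1 and 2, the following conditions are necessary and sufficient, up to constants, for a small excess error $\varepsilon$.

| Class | For every $j$ | In total |
|---|---|---|
| $\mathcal P_1$ | $n_j\gtrsim p/\varepsilon+\log(j+1)/\varepsilon^2$ | no further condition |
| $\mathcal P_2$ | $N_j\gtrsim p/\varepsilon+\log(j+1)/\varepsilon^2$ | $H\gtrsim p/\varepsilon+1/\varepsilon^2$ |
| $\mathcal P_3$ | $N_j\gtrsim\log((j\wedge p)+1)/\varepsilon^2$ | $H\gtrsim p/\varepsilon+1/\varepsilon^2$ |

We now specialize to the four groups of [1].

**Corollary 1.** *Let $K=2$. Put $n_*=n_3$ if the two smallest groups share a domain, and $n_*=n_2$ otherwise. Up to constants and truncation at 1, the minimax risks of $\mathcal P_1,\mathcal P_2,\mathcal P_3$ are, respectively,*
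$$\frac p{n_1}+\frac1{\sqrt{n_1}},\qquad\frac p{n_2}+\frac1{\sqrt{n_2}},\qquad\frac p{n_*}+\frac1{\sqrt{n_2}}.$$

This follows from the identities $H\wedge N_1=n_1+n_2$ and $H=n_1+n_*$.

**Corollary 2.** *Let $K=2$, and let $w^*_{\rm UW}$ be the population UW weight vector. For every estimator $\hat w$, some instance in $\mathcal P_3$ with $\Sigma=I$ has $\|\hat w-w^*_{\rm UW}\|_2^2\ge c(1\wedge p/H)$ with probability at least $1/4$.*

The proof is in Appendix B. With minority prior $\pi_0$ we have $H\approx2\pi_0n$. Hence the $O_p(p/n)$ bound in [1, Theorem 3] must hide a factor of order at least $1/\pi_0$, and no other estimator can remove it.

Finally, balancing cannot exploit the gains in Corollary 1.

**Theorem 3.** *Let $K=2$.*

*(a) If $n_1\ge Cp$, then at every instance in $\mathcal P_3$ with $s\le2$, each of DS, UW and MU satisfies*
$$\mathbb E\,\mathcal E_P\gtrsim\frac p{n_1}+\frac1{\sqrt{n_1}}.$$

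*(b) If $n_1\ge Cp^2$, then (1) with any nonrandom weights, which may depend on $p$ and the group sizes, satisfies $\sup_{P\in\mathcal P_3}\mathbb E\,\mathcal E_P\gtrsim1/\sqrt{n_1}$.*

*Proof sketch.* A balanced fit passes through an empirical midpoint, and so inherits the noise of the smallest group. Unequal weights add a bias of fixed sign, which cannot cancel this noise. See Appendix E.

## IV. Illustrative Examples

In place of experiments, we evaluate the rates on three tables.

*Two rare groups.* In the setting of [1], two groups in different domains have $m$ samples each and the others have more. All three minimax rates are $1\wedge(p/m+1/\sqrt m)$. Here neither the structural assumptions nor unlimited majority data improve the rate.

*One rare group.* Let one group have $m\ge Cp$ samples and the others $M\gg m$ each. Under additivity the optimal rate is $p/M+1/\sqrt M$. DS, UW and MU have excess error at least of order $p/m+1/\sqrt m$, even under orthogonality and as $M\to\infty$.

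*Many small domains.* Let $K\ge p$ and let every group have $m$ samples. Up to truncation at 1, the rate is $p/m+\sqrt{\log K/m}$ on $\mathcal P_1$ and $\mathcal P_2$, but $\sqrt{\log p/m}$ on $\mathcal P_3$. For a fixed excess error, orthogonality reduces the required group size from $p+\log K$ to $\log p$.

## V. Conclusion

We have characterized how the minimax excess WGE of LLR depends on every group size. Additivity and orthogonality, which serve in [1] to make the comparison tractable, also change which samples are needed, and group balancing does not capture this gain. We have not determined sharp constants, or the rate on $\mathcal P_3$ when so many groups are empty that $H<K$.

## Appendix

### A. Preliminaries

Every procedure that we analyze commutes with invertible affine maps, so we take $\Sigma=I$ throughout. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We use the following standard facts.

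**(F1)** [13] For an $a\times b$ standard Gaussian matrix $G$, with probability at least $1-2e^{-t^2/2}$, all unit vectors $x$ satisfy
$$\sqrt a-\sqrt b-t\le|Gx|\le\sqrt a+\sqrt b+t.$$
Consequently $\mathbb E\|G^TG/a-I\|^2\lesssim b/a$ when $a\ge b$.

**(F2)** [14] Among $J$ laws with pairwise KL divergence at most $\kappa$, every test has average error at least $1-(\kappa+\log2)/\log J$. For $k\ge8$, there are at least $2^{k/8}$ vectors in $\{\pm1\}^k$ with pairwise Hamming distance at least $k/8$.

For $s,x,y\ge0$,
$$\Phi(-s(1-x)+y)-\Phi(-s)\le2x+y.\tag{3}$$
This is trivial for $x\ge1/2$. Otherwise the left side is at most $y+xs\Phi'(s/2)\le y+x$.

Let $w^*$ be the unit vector joining the nearest points of the convex hulls of the class-0 and class-1 means. The bisector of these points is an optimal last layer, and they differ by $2sw^*$. Averaging the margins at the two points gives, for every unit $w$,
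$$\gamma(w,b)\le s\,w^Tw^*=s\big(1-|w-w^*|^2/2\big).\tag{4}$$

The case $r=J$ of the following lemma is standard [15].

**Lemma 1.** *Let $0<a_1\le\dots\le a_J$. Suppose that $P(|\xi_j|>t)\le2e^{-t^2/(2v_j)}$ for all $t>0$, where $v_j\le1$ and $\sum_jv_j\le r$ for an integer $r\ge1$. Then $\mathbb E\max_j\xi_j^2/a_j\lesssim L_{J\wedge r}(a)^2$.*

*Proof.* Put $L=L_{J\wedge r}(a)$, so that $L^2a_j\ge\log((j\wedge r)+1)$ for all $j$. Let $u\ge6$. The probability that $\xi_j^2/a_j>uL^2$ is at most $2(j+1)^{-u/2}$ for $j\le r$. For $j>r$ it is at most $2v_j(r+1)^{-u/2}$, because $e^{-x/v}\le ve^{-x}$ when $x\ge1\ge v$. These probabilities sum to at most $C2^{-u/2}$. Integrating over $u$ proves the claim. ∎

### B. Proof of the Lower Bounds in Theorems 1 and 2

By the Neyman–Pearson lemma, the two errors of any classifier between $\mathcal N(\mu,I)$ and $\mathcal N(\mu',I)$ sum to at least $2\Phi(-|\mu-\mu'|/2)$. Every instance below has two means of opposite classes at distance exactly $2s$. Hence $\mathcal E_P(\psi)\ge0$ for every $\psi$, linear or not. Also, if $\mu$ is a class-0 mean of $P$ and $\mu'$ is a class-1 mean of $P'$, then
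$$\mathcal E_P(\psi)+\mathcal E_{P'}(\psi)\ge2\Phi(-|\mu-\mu'|/2)-\Phi(-s)-\Phi(-s').\tag{5}$$

We use Le Cam's method in the following form. Suppose that $\mathcal E_{P_0}+\mathcal E_{P_i}\ge\beta$ for $i=1,\dots,J$. Let $\tau$ be the total variation distance between the data law under $P_0$ and the average of the data laws under $P_1,\dots,P_J$. Then
$$\max_{0\le i\le J}\mathbb E_{P_i}\mathcal E_{P_i}(\hat\psi)\ge\beta(1-\tau)/2.\tag{6}$$
Indeed, $u=1\wedge(\mathcal E_{P_0}(\hat\psi)/\beta)$ satisfies $\mathcal E_{P_0}\ge\beta u$ and $\mathcal E_{P_i}\ge\beta(1-u)$.

It suffices to obtain each term of each rate separately. Since $\mathcal P_3\subset\mathcal P_2$, the terms in $H$ need only be obtained for $\mathcal P_3$.

#### 1) The terms $1/\sqrt m$ and $p/m$

Let $a=4e_1$. For $\vartheta\in[\pi/4,\pi/3]$ and a unit vector $\omega\perp e_1$, put
$$\nu=4\cos\vartheta\,(\cos\vartheta\,e_1+\sin\vartheta\,\omega).$$
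Then $\nu^Ta=|\nu|^2$. Consider three families indexed by $\nu$, with pairs of means listed as (class 0, class 1).

- For $\mathcal P_1$, let $m=n_1$. By symmetry, assume that the smallest group is in class 1. Give it mean $\nu$, the other class-1 groups mean $a$, and all class-0 groups mean $0$.
- For $\mathcal P_2$, let $m=N_1$. Give domain 1 the means $(\nu-a,\nu)$ and the other domains $(0,a)$.
- For $\mathcal P_3$, let $m=H$. By symmetry, assume that some $y_d$ is 0. Give domain $d$ the means $(0,\nu)$ if $y_d=0$ and $(a-\nu,a)$ if $y_d=1$. Assumption 3 holds because $\nu\perp a-\nu$.

In each family, $\nu^Tx$ equals $0$ at every class-0 mean and $|\nu|^2$ at every class-1 mean. Moreover, $0$ and $\nu$ occur as means of classes 0 and 1. Thus $s=|\nu|/2=2\cos\vartheta\ge1$. Exactly $m$ samples depend on $\nu$, and the KL divergence between two data laws is $m|\nu-\nu'|^2/2$.

First fix $\omega$ and take $\vartheta=\pi/4$ and $\vartheta'=\pi/4+\eta$, where $\eta=1/(4\sqrt m)$. Then $|\nu-\nu'|\le4\eta$, so Pinsker's inequality gives $\tau\le1/2$. Applying (5) to $0$ and $\nu'$ gives $\beta=\Phi(-s')-\Phi(-s)\gtrsim\eta$. By (6), the risk is at least $c/\sqrt m$. This also gives the term $1\wedge p/m$ when $p$ is bounded by a constant.

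For large $p$, fix $\vartheta=\pi/4$, so that $\nu=2(e_1+\omega)$. Let $\eta^2=c_1(1\wedge p/m)$ and
$$\omega=\Big(0,\sqrt{1-\eta^2},\ \eta\sigma/\sqrt{p-2}\Big),$$
where $\sigma\in\{\pm1\}^{p-2}$ ranges over the code in (F2). Distinct members satisfy $\eta/\sqrt2\le|\omega-\omega'|\le2\eta$, so their KL divergence is at most $8c_1p$. For small $c_1$, every test has average error at least $1/2$.

As in [10], we convert the disagreement of Bayes rules into excess error. Choose coordinates in which two members are $\nu_\pm=(u,\pm v,0,\dots,0)$. Then $v\asymp\eta$ and $2\le u\le3$. Their log-likelihood ratios against $\mathcal N(0,I)$ are $\ell_\pm=ux_1\pm vx_2-4$. The WGE is at least the average error on the groups with means $0$ and $\nu_\pm$, so
$$\mathcal E_{\nu_\pm}(\psi)\ge\tfrac12\,\mathbb E_{\mathcal N(0,I)}\big[\,|e^{\ell_\pm}-1|\,\mathbf 1\{\psi\ne\mathbf 1\{\ell_\pm>0\}\}\big].$$
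The set $\{|ux_1-4|\le v/2,\ x_2\ge1\}$ has Gaussian measure at least $cv$. On it, $\ell_+\ge v/2$ and $\ell_-\le-v/2$, so $\psi$ disagrees with one of the two rules. Hence $\mathcal E_{\nu_+}+\mathcal E_{\nu_-}\gtrsim\eta^2$.

The test that selects the member minimizing $\mathcal E_\nu(\hat\psi)$ can therefore err only when the true excess error is at least $c\eta^2$. The risk is thus at least $c(1\wedge p/m)$.

#### 2) The logarithmic terms

Suppose that $P_i$ differs from $P_0$ by shifting the $i$th of $J$ disjoint blocks of samples by $-\eta e_1$. Suppose also that each block has at most $m$ samples and $\eta^2=1\wedge(\log(J+1)/m)$. The likelihood ratios are independent under $P_0$. The $\chi^2$ divergence of the mixture from $P_0$ is therefore at most $(e^{m\eta^2}-1)/J\le1$, which gives $\tau\le1/2$.

For the first two classes, let $P_0$ have the means $(0,4e_1)$ in every domain.

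- For $\mathcal P_1$, fix $j\le2K$. Among the $j$ smallest groups, $J=\lceil j/2\rceil$ lie in one class, say class 1. Use them as blocks, with $m=n_j$.
- For $\mathcal P_2$, fix $j\le K$. Use the first $J=j$ domains as blocks, with $m=N_j$.

In both cases $s_0=2$ and $s_i=2-\eta/2$. Applying (5) to $0$ and $(4-\eta)e_1$ gives $\beta\gtrsim\eta$.

For $\mathcal P_3$, fix $j\le K\wedge p$, and let $J=j\wedge(p-1)$ and $m=N_j$. Under $P_0$, take $\Delta=4e_1$, with $\mu^{(0,d)}=te_{d+1}$ for $d\le J$ and $\mu^{(0,d)}=0$ otherwise. Under $P_i$, keep the other class-0 means and set
$$\mu^{(0,i)}=te_{i+1}-\eta e_1,\qquad\Delta=4\big(e_1+(\eta/t)e_{i+1}\big).$$
In each instance $\Delta$ is orthogonal to all class-0 means, so the instance lies in $\mathcal P_3$.

Let $t\to\infty$. Then $s_i\to2$, and the data law under $P_i$ is within total variation $o(1)$ of the law obtained from $P_0$ by shifting domain $i$. Thus $\tau\le1/2+o(1)$. The class-0 mean of domain $i$ under $P_0$ and its class-1 mean under $P_i$ are at distance $4-\eta+o(1)$. So (5) again gives $\beta\gtrsim\eta$ for large $t$.

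In all three cases $J\ge j/2$. Applying (6) and maximizing over $j$ gives the three $L$ terms, truncated at 1. ∎

#### 3) Proof of Corollary 2

By [1, Proposition 1], with $\Delta_C$ the shift between the domains,
$$w^*_{\rm UW}=(4I+\Delta_C\Delta_C^T+\Delta\Delta^T)^{-1}\Delta.$$
On the $\mathcal P_3$ family of part 1 this equals $\nu/(4+|\nu|^2)$, which has norm at least $1/5$. Use the two-point subfamily for bounded $p$ and the code otherwise. In either case, the directions of distinct members differ by at least $c\sqrt{1\wedge p/H}$, and every test errs with probability at least $1/4$ on some member. Apply this to the test that selects the $w^*_{\rm UW}$ nearest to $\hat w$. ∎

### C. Proof of the Upper Bounds in Theorem 1

Let $\rho$ be the claimed rate. We may assume that it is below a small constant.

For $\mathcal P_1$, let $\hat\mu^g$ be the sample mean $\bar x^g$. For $\mathcal P_2$, let $\tilde\Delta\sim\mathcal N(\Delta,2I/H)$ be the mean difference over $H$ disjoint within-domain pairs, and put
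$$\hat\mu^{(y,d)}=\bar x^{(y_d,d)}+(y-y_d)\tilde\Delta.$$
Let $\hat\Sigma$ be the pooled within-group covariance. Since $\rho$ is small, it has at least $n_1$ degrees of freedom in the first case and at least $H$ in the second. Let $(\hat w,\hat b)$ maximize the margin computed from $\hat\mu^g$ and $\hat\Sigma$, scaled so that $|\hat w|=1$.

Define
$$\zeta=\max_g|w^{*T}(\hat\mu^g-\mu^g)|,\qquad\beta=\max_g|\hat\mu^g-\mu^g|,\qquad\kappa=\|\hat\Sigma-I\|.$$
Recall that $n^{(y_d,d)}\ge N_d/2$. Lemma 1 with $r=J$ gives $\mathbb E\zeta\lesssim\rho$. For a standard Gaussian $G\in\mathbb R^p$, the variable $(|G|-\sqrt p)_+$ satisfies the tail condition of the lemma with $v=1$, so also $\mathbb E\beta^2\lesssim\rho$. By (F1), $\mathbb E\kappa^2\lesssim\rho$.

Suppose that $\zeta\le1$ and $\kappa\le1/2$, and put $r=|\hat w-w^*|$. Since both vectors have unit length,
$$|\hat w^T\hat\Sigma\hat w-w^{*T}\hat\Sigma w^*|=|(\hat w-w^*)^T(\hat\Sigma-I)(\hat w+w^*)|\le2\kappa r.$$
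Hence $(\hat w^T\hat\Sigma\hat w/w^{*T}\hat\Sigma w^*)^{1/2}\ge1-4\kappa r$. Comparing $(\hat w,\hat b)$ with the optimal last layer gives
$$\min_{y,d}(2y-1)(\hat w^T\hat\mu^{(y,d)}+\hat b)\ge(s-\zeta)(1-4\kappa r).$$
Replacing the estimated means by the true means costs at most $\zeta+\beta r$. Together with (4), this shows that $\Gamma=s-\gamma(\hat w,\hat b)$ satisfies
$$\frac{sr^2}2\le\Gamma\le2\zeta+(\beta+4\kappa s)r\le2\zeta+\frac{(\beta+4\kappa s)^2}s+\frac{sr^2}4.$$
Therefore $\Gamma\le4\zeta+4\beta^2+64\kappa^2s$, and (3) gives
$$\mathcal E_P\le4\zeta+4\beta^2+128\kappa^2.$$
This bound is trivial if $\zeta>1$ or $\kappa>1/2$. Taking expectations completes the proof. ∎

### D. Proof of the Upper Bound in Theorem 2

We may again assume that the rate is below a small constant. Then $h/p$ is large, $K\le H\le5h$, and
$$k_d\ge\lfloor n^{(y_d,d)}/2\rfloor\ge N_d/6\qquad(d\ge1).$$
Rotate so that $\Delta=\delta e_1$, where $\delta=2s\ge2$. A prime on a vector denotes its last $p-1$ coordinates.

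#### 1) Normal equations

Let $Z$ have rows $\sqrt{k_d}\,z_d^T$ for $d=0,\dots,K$. Then $Z=U+\Xi$, where $U$ is deterministic and $\Xi$ is standard Gaussian. We can write $S=G^TG$ with $G$ an $(h-1)\times p$ standard Gaussian matrix. The variables $G$, $\Xi$ and $\hat\Delta\sim\mathcal N(\Delta,2I/h)$ are independent.

Let $T$ be the rank-two matrix with rows $\sqrt{k_0}(-1,1)$ and $\sqrt{k_d}(1-y_d,y_d)$. The penalty in (2) is $|Zw-Tb|^2$, where $b=(b_0,b_1)^T$. Let $\Pi$ be the orthogonal projection onto the range of $T$, and let $\Pi^\perp=I-\Pi$. The minimizer satisfies
$$Tb=\Pi Zw,\qquad Aw=h\hat\Delta,\qquad A=S+Z^T\Pi^\perp Z.$$

By Assumptions 2 and 3, $b_y^*=e_1^T\mu^{(y,d)}$ does not depend on $d$, and $Ue_1=Tb^*$. Hence $\Pi^\perp U=[\,0\ \ V\,]$ for a deterministic matrix $V$ with $p-1$ columns.

Stack $G$ above $\Pi^\perp Z$ and write the result as $[\,\xi\ \ M\,]$. Its Gram matrix is $A$. Its first column $\xi$ is centered Gaussian, has covariance at most $I$, and is independent of $M$. With $B=M^TM$, the last $p-1$ normal equations give
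$$w'=g-w_1\tilde g,\qquad g=hB^{-1}\hat\Delta',\qquad\tilde g=B^{-1}M^T\xi.\tag{7}$$
Given $M$, the vectors $g$ and $\tilde g$ are centered Gaussian, with covariances $2hB^{-2}$ and at most $B^{-1}$, respectively.

#### 2) A good event

Let $\mathcal A$ be the event
$$\tfrac h2I\preceq S\preceq2hI,\qquad\|\Xi\|^2\le25h,\qquad|\hat\Delta-\Delta|\le\delta/200.$$
By (F1), the bound $K+1\le6h$ and Markov's inequality, $P(\mathcal A^c)\lesssim p/H$.

On $\mathcal A$ we have $B\succeq\frac h2I$ and $V^TV\preceq2B+2\|\Xi\|^2I$. Thus $\mathcal A$ is contained in the event
$$\mathcal B=\{B\succeq\tfrac h2I,\ V^TV\preceq102B\},$$
which depends only on $M$. On $\mathcal B$, the conditional covariances of $g$ and $\tilde g$ are at most $4B^{-1}\preceq(8/h)I$. Those of $Vg$ and $V\tilde g$ are at most $4VB^{-1}V^T\preceq408I$ and have rank less than $p$.

Next we bound $w_1$ from below on $\mathcal A$. Since $A\succeq\frac h2I$, we have $|w|\le2|\hat\Delta|\le3\delta$. Also $A_{11}=|\xi|^2\le27h$. By Cauchy–Schwarz,
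$$w^T\hat\Delta=h\hat\Delta^TA^{-1}\hat\Delta\ge h\hat\Delta_1^2/A_{11}\ge\delta^2/28.$$
Hence $\delta w_1\ge\delta^2/28-3\delta^2/200\ge\delta^2/50$, and so $w_1\ge1/25$.

#### 3) The group margins

Define the residuals
$$r_0=w^T\Delta-b_1+b_0,\qquad r_d=w^T\mu^{(y_d,d)}-b_{y_d}\quad(d\ge1).$$
The vector with entries $\sqrt{k_d}\,r_d$ equals $Uw-Tb=Vw'-\Pi\Xi w$. Writing $|x|_*=\max_d|x_d|/\sqrt{k_d}$, we obtain
$$\max_d|r_d|=|Vw'-\Pi\Xi w|_*.$$
By additivity, every group satisfies
$$(2y-1)\Big(w^T\mu^{(y,d)}-\frac{b_0+b_1}2\Big)\ge sw_1-|r_d|-\frac{|r_0|}2.$$
On $\mathcal A$, we have $w_1/|w|\ge1-|w'/w_1|^2/2$ and $|w|\ge w_1\ge1/25$. Thus (3) and (7) give
$$\mathcal E_P\lesssim|g|^2+|\tilde g|^2+|Vg|_*+|V\tilde g|_*+|\Pi\Xi\bar w|_*,\qquad\bar w=w/|w|.\tag{8}$$

A centered Gaussian vector $x\in\mathbb R^{K+1}$ with covariance at most $I$ and rank at most $p$ has variances at most 1 that sum to at most $p$. Treating coordinate 0 separately, Lemma 1 gives
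$$\mathbb E|x|_*\lesssim H^{-1/2}+L_{K\wedge p}(N).\tag{9}$$

To bound the expectation of (8) on $\mathcal A$, we enlarge $\mathcal A$ to $\mathcal B$ in the first four terms and condition on $M$. The first two terms contribute $O(p/H)$, and the next two are bounded by (9).

For the last term, $w$ is a function of $(G,\Pi^\perp\Xi,\hat\Delta)$, which is independent of $\Pi\Xi$. So $\Pi\Xi\bar w\sim\mathcal N(0,\Pi)$. This covariance has rank $2\le p$, and (9) applies again. Adding $P(\mathcal A^c)$ completes the proof. ∎

### E. Proof of Theorem 3

Take $\Delta=2se_1$ with $1\le s\le2$. If a classifier has margin $s-\Gamma$, then $\mathcal E_P\gtrsim1\wedge\Gamma$.

Let $f(x)=w^Tx+b$ with $|w|=1$, and let $\bar x=\bar\mu+\epsilon$. We claim that
$$\pm f(\bar x)\le0\ \Longrightarrow\ s-\min\{f(\bar\mu+se_1),-f(\bar\mu-se_1)\}\ge\pm\epsilon_1-|\epsilon|^2/2.\tag{10}$$
For the upper sign, put $r=|w-e_1|$. Then
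$$f(\bar\mu+se_1)\le s(1-r^2/2)-\epsilon_1+r|\epsilon|\le s-\epsilon_1+|\epsilon|^2/2.$$
The lower sign is symmetric.

Suppose that $\epsilon\sim\mathcal N(0,\sigma^2I)$ in dimension at most $p$. For either fixed sign, Markov's inequality shows that the right side of (10) is at least $\sigma-50p\sigma^2$ with probability at least $\Phi(-1)-0.01>0.14$.

#### 1) Downsampling, upweighting and mixup

For DS, replace every group size by $n_1$. Let $S_g$ be the sample covariance of group $g$, with divisor $n^g$. Put
$$\bar S=\tfrac14\sum_gS_g,\qquad\bar x=\tfrac14\sum_g\bar x^g,$$
and let $\mathcal L$ be the span of the differences of the four sample means.

For all three methods, the training distribution has balanced classes and mean $\bar x$. Its covariance is a positive multiple of $\bar S$ plus a matrix with range in $\mathcal L$. The multiple is 1 for DS and UW, and $2\mathbb E\Lambda^2$ for MU. Its covariance with the label lies in $\mathcal L$ and is almost surely nonzero. By the normal equations, the boundary passes through $\bar x$, and its unit normal $w$ satisfies $\bar Sw\in\mathcal L$.

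Apply (10) with $\bar\mu=\mathbb E\bar x$, noting that $\bar\mu\pm se_1$ are the averages of the means in the two classes. Here $1/(16n_1)\le\sigma^2\le1/(4n_1)$. With probability at least $0.14$,
$$\Gamma\ge\frac1{4\sqrt{n_1}}-\frac{13p}{n_1}.\tag{11}$$
This proves (a) when $p$ is bounded by a constant and $C$ is large.

For large $p$, let $Q$ project onto $(\mathcal L+\mathbb Re_1)^\perp$, which has dimension at least $p-4$. Since $Q\bar Sw=0$,
$$|Q\bar Se_1|\le\|\bar S\|\,|w-e_1|.$$
Write $n^gS_g=G_g^TG_g$, where the $G_g$ are independent $(n^g-1)\times p$ standard Gaussian matrices, independent of the sample means. Given those means and the first columns of the $G_g$,
$$Q\bar Se_1\sim\mathcal N(0,v^2Q),\qquad v^2=\sum_g\frac{|G_ge_1|^2}{(4n^g)^2}.$$
By (F1), with probability at least $0.99$ we have $v^2\ge1/(32n_1)$, $|Q\bar Se_1|^2\ge v^2p/2$ and $\|\bar S\|\le9$. Then (4) gives $\Gamma\gtrsim p/n_1$. With probability at least $0.13$, both this bound and (11) hold. A suitable convex combination of the two proves (a).

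#### 2) Arbitrary weights

Take $s=1$, center the two domains at $0$ and $te_2$, and let $t\to\infty$ with the noise held fixed. By Fatou's lemma, it suffices to bound the limiting excess error from below.

Suppose first that one domain has zero weight. The fit is then either constant or, almost surely, has a nonzero coefficient $w_2$ that does not depend on $t$. In both cases its WGE tends to 1.

Otherwise, the regressor $x_2/t$ converges to a domain indicator, and the limiting Gram matrix is almost surely invertible. The fit therefore converges to the least squares fit $w^Tx+b_d$ with one intercept per domain. From here on, all vectors omit the second coordinate.

Let $Q_d$ be the total weight of domain $d$, and let $\pi_d$ be the share of that weight on class 1. Put
$$\lambda_d=Q_d\pi_d(1-\pi_d),\qquad\delta_d=\bar x^{(1,d)}-\bar x^{(0,d)},\qquad S_q=\sum_gq_gS_g.$$
If $\lambda_1=\lambda_2=0$, the limiting fit is constantly 0 or 1 on each domain, and the WGE again tends to 1. Otherwise $w\ne0$ almost surely. Eliminating the intercepts leaves the objective $w^TS_qw+\sum_d\lambda_d(1-w^T\delta_d)^2$, whose stationarity gives
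$$w^TS_qw=\sum_d\lambda_d\,(w^T\delta_d)(1-w^T\delta_d).$$

With probability at least $0.99$, we have $S_q\succeq0.9I$ and $|\delta_d-2e_1|\le0.2$ for both $d$. Since $\lambda_1+\lambda_2\le1/4$, some $d$ then satisfies
$$(w^T\delta_d)(1-w^T\delta_d)\ge3.6|w|^2.$$
For that $d$ we have $0<w^T\delta_d\le2.2|w|$, so $1-w^T\delta_d\ge1.6|w|$. Since $|\delta_1-\delta_2|\le0.4$, it follows that $1-w^T\delta_d>0$ in both domains.

Now let $d$ be the domain of the smallest group, and let $\bar x=(\bar x^{(0,d)}+\bar x^{(1,d)})/2$. The normal equation for $b_d$ gives
$$w^T\bar x+b_d-\tfrac12=(\pi_d-\tfrac12)(1-w^T\delta_d).$$
On the event above, this has the nonrandom sign of $\pi_d-\frac12$. Apply (10) to $f(x)=(w^Tx+b_d-\frac12)/|w|$, with $\bar\mu=\mathbb E\bar x$ and $1/(4n_1)\le\sigma^2\le1/(2n_1)$. With probability at least $0.13$,
$$\Gamma\ge\frac1{2\sqrt{n_1}}-\frac{25p}{n_1}\ge\frac1{4\sqrt{n_1}},$$
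where the last step uses $n_1\ge Cp^2$. This proves (b). ∎
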